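# Non-convergence of element-wise optimization methods for linear least squares with smooth separable regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Elad, Matalon and Zibulevsky proved that the limit points of two iterated shrinkage algorithms, parallel coordinate descent (PCD) and separable surrogate functionals (SSF), are stationary points of the regularized least squares objective. We show that this conclusion cannot be strengthened to convergence of the iterates. We construct a problem with a 2×6 dictionary and $C^\infty$, strictly unimodal penalties of arbitrarily small curvature. Its level sets are compact, and its only stationary points are its global minimizers, which form an arc. From every starting point outside one hyperplane, the iterates accumulate at the entire arc, and the reconstructed signal fails to converge too. This holds for SSF with the usual scalar majorizer, and for PCD and line-search SSF with step sizes confined to a prescribed bounded interval. A variant uses one even penalty for all coordinates and fails on an open set of starting points. The example is sharp in two respects. For $C^2$ penalties with bounded curvature and strongly convex coordinate problems, bounded runs of these algorithms converge if the dictionary has one row or if the penalties are convex.

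*Keywords:* Least squares; Regularization; Shrinkage; Coordinate descent; Convergence of iterates; Counterexample

## 1. Introduction

We consider the regularized least squares (RLS) objective

$$f(\mathbf z)=\tfrac12\|\mathbf A\mathbf z-\mathbf b\|^2+\sum_{j=1}^K\rho_j(\mathbf z(j)),\tag{1.1}$$

where $\mathbf A$ is an $N\times K$ dictionary with columns $\mathbf a_j$. The factor $\frac12$ only rescales the penalties. In denoising and deblurring, $\mathbf z$ holds the coefficients of the unknown signal, and the penalties are often non-convex in order to promote sparsity.

Elad, Matalon and Zibulevsky [8] analyzed two algorithms for (1.1) that solve one scalar problem per coordinate in each iteration: PCD, introduced in [7], and SSF, which includes the thresholding iteration of [6]. Their Theorems 2.1 and 3.1 state that every limit point is stationary and that the objective values converge. They deduce convergence of the iterates when the minimizer is the only stationary point in the level set. We ask whether uniqueness can be dropped.

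Two positive answers are known. SSF converges for convex penalties [4,6]. It also converges when $f$ satisfies the Kurdyka–Łojasiewicz inequality and the iterates are bounded [2], which covers analytic and semi-algebraic penalties.

For general smooth functions the answer is negative. Descent can follow a winding valley that flattens as it approaches a curve of stationary points. This idea goes back to Curry [5], and explicit versions appear in [11] and [1]. Bolte and Pauwels [3] gave convex counterexamples for exact line search, and Tao [14] recently gave one for a splitting method. All of these constructions are free to shape a function of several variables around the orbit.

That freedom is absent from (1.1), where all interaction between coordinates is quadratic. A coordinate that oscillates forever revisits the same values of its penalty, so the penalty cannot be adjusted from one sweep to the next. We know of two earlier examples with a similar structure. Powell [13] made cyclic coordinate descent cycle on a quadratic plus separable terms. There the coordinate problems are not strictly convex and the limit points are not stationary. Poláčik and Rybakowski [12] found non-convergent solutions of semilinear heat equations, where a continuum of scalar nonlinearities is available. We are not aware of an earlier finite-dimensional counterexample for SSF or PCD on (1.1).

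We give one with $N=2$ and $K=6$, in which non-convergence occurs from almost every starting point. The penalties are $C^\infty$ and satisfy $|\rho_j''|\le\varepsilon$ for any prescribed $\varepsilon>0$. The line search, if there is one, is restricted to a bounded interval fixed in advance.

Section 2 puts the algorithms in a common form. Section 3 presents the example. Section 4 shows that neither the second row nor the non-convexity can be removed. The longer proofs are in the appendices.

## 2. Element-wise descent methods

### 2.1. Formulation

Given numbers $\Lambda_j\ge\|\mathbf a_j\|^2$, consider the iteration $\mathbf z_{k+1}=\mathbf z_k+\mu_k\mathbf d_k$, where

$$\mathbf d_k(j)=\arg\min_s\Big\{s\,\mathbf a_j^T(\mathbf A\mathbf z_k-\mathbf b)+\tfrac12\Lambda_js^2+\rho_j(\mathbf z_k(j)+s)\Big\}.\tag{2.1}$$

PCD takes $\Lambda_j=\|\mathbf a_j\|^2$ and a line search. SSF, with the choice recommended in [8], takes all $\Lambda_j$ equal to a constant larger than $\lambda_{\max}(\mathbf A^T\mathbf A)$, and $\mu_k=1$. Adding a line search to SSF gives SSF-LS. Throughout we assume:

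**(D0)** The columns are non-zero, $\rho_j\in C^2$, $\rho_j''$ is bounded, and $\inf\rho_j''>-\|\mathbf a_j\|^2$.

The problems (2.1) are then strongly convex. By the mean value theorem,

$$\mathbf d_k(j)=-\frac{\partial_jf(\mathbf z_k)}{\Lambda_j+\rho_j''(\xi_{k,j})}\tag{2.2}$$

for some $\xi_{k,j}$, and the denominators stay in a compact subset of $(0,\infty)$.

Fix $\bar\mu\ge1$. We call a run *admissible* if, for some $c>0$ and all $k$,

**(D1)** $0\le\mu_k\le\bar\mu$;

**(D2)** $f(\mathbf z_k)-f(\mathbf z_{k+1})\ge c\|\nabla f(\mathbf z_k)\|^2$.

SSF is admissible, because it minimizes a strongly convex majorizer of $f$. Since $\nabla f$ is Lipschitz, (2.2) shows that PCD and SSF-LS are admissible with exact minimization over $[0,\bar\mu]$, and also with Armijo backtracking.

### 2.2. Limit points

The following facts are standard. Connectedness is due to Ostrowski [10], and the last assertion is the Łojasiewicz argument as used in [1].

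**Lemma 1.** *For a bounded admissible run, $\sum_k\|\nabla f(\mathbf z_k)\|^2<\infty$. The set $\Omega$ of limit points is compact and connected, consists of stationary points, and $f$ is constant on it. If $\mathbf z^*\in\Omega$ and*

$$f(\mathbf z_k)-f(\mathbf z^*)\le C\|\nabla f(\mathbf z_k)\|^2$$

*for all iterates in some neighborhood of $\mathbf z^*$, then $\mathbf z_k\to\mathbf z^*$.*

**Proof.** Summing (D2) gives the first claim. By (2.2) and (D1) the steps tend to zero, and the claims about $\Omega$ follow.

Let $\Delta_k=f(\mathbf z_k)-f(\mathbf z^*)$. If $\Delta_k=0$, the run is constant from then on. Otherwise, inside the neighborhood,

$$\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\frac{c\|\nabla f(\mathbf z_k)\|^2}{2\sqrt{\Delta_k}}\ge c'\|\mathbf z_{k+1}-\mathbf z_k\|.$$

From an iterate close enough to $\mathbf z^*$, the run therefore stays in the neighborhood and has finite length. □

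## 3. A non-convergent RLS problem

### 3.1. Formulation

Fix $0<\varepsilon\le\frac12$ and $\bar\mu\ge1$, and let

$$\mathbf A=\begin{pmatrix}1&1&1&1&0&0\\1&-1&2&0&1&1\end{pmatrix}.\tag{3.1}$$

Write $\mathbf z=(x_1,x_2,x_3,w,p,q)$, and put

$$\eta=p+q,\qquad y=(p-q)/2.$$

The first four coordinates will form a flat valley parametrized by $w$. The last two share an atom. Their difference $y$ is invisible to the data term and serves as a clock, while their sum $\eta$ tilts the valley. We first take $\mathbf b=0$.

*The valley.* Let $M=3+1/\varepsilon$ and $m=1+8M$. Define

$$g_1(s)=\tfrac M2s^2-3\cos s,\qquad g_2(s)=\tfrac{3M}2s^2-\cos s,\qquad g_3(s)=\tfrac M2s^2+\cos s,$$

$$g(s)=\tfrac12s^2+\sum_{i=1}^3g_i(s)=\tfrac{1+5M}2s^2-3\cos s.$$

Let $\vartheta=(g')^{-1}$ and $t(w)=\sin\vartheta(w)$. Then $0<\vartheta'<\varepsilon/5$, and $t$ is odd with $t'>0$ on $[-2,2]$.

Let $W$ be the even convex function that vanishes on $[-1,1]$ and has $W''(w)=\varepsilon e^{-1/(|w|-1)}$ for $|w|>1$. With a star denoting the convex conjugate, set

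$$\rho_i=g_i^*\quad(i=1,2,3),\qquad\rho_4=W-g^*.\tag{3.2}$$

Then $1/(3M+1)\le\rho_i''\le\varepsilon$ for $i\le3$. Also $|\rho_4''|\le\varepsilon$, and $\rho_4''\ge\varepsilon/e-\varepsilon/5>0$ for $|w|\ge2$.

The function $\frac12\|\mathbf A\mathbf z\|^2+\sum_{i\le3}\rho_i(x_i)$ is strongly convex in $(\mathbf x,\eta)$, with a modulus $c_0>0$ independent of $w$. Put $\varepsilon_1=\min\{\varepsilon,c_0,1/(4\bar\mu)\}$.

*The clock.* Choose $C^\infty$ functions $\chi,\tilde\chi$ with values in $[0,1]$, such that:

- $\chi$ is supported in $[2,5]$ and equals 1 on $[3,4]$;
- $\tilde\chi$ is supported in $[1,6]$ and equals 1 on $[2,5]$.

Let $\ell_n=10^{-n}$, $\alpha_n=e^{-n^2}$ and $\tau(s)=\varepsilon_1se^{-1/|s|}$. For a large integer $n_0$, define the even functions

$$\sigma(s)=\sum_{n\ge n_0}(-1)^n\alpha_n\chi(|s|/\ell_n),\qquad h(s)=\int_0^{|s|}\Big[\tau(u)+\sum_{n\ge n_0}\frac{\alpha_n^3}{n\ell_n}\tilde\chi(u/\ell_n)\Big]du,$$

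$$E(s)=\tfrac m2\sigma(s)^2+t(1)|\sigma(s)|^3+h(s).$$

Finally, set

$$\rho_5=\rho_6=\psi,\qquad\psi(s)=\int_0^s\sigma(u)\,du+\tfrac12E(s).\tag{3.3}$$

The bumps of $\sigma$ have disjoint supports and each has one sign, so $|\sigma|^3$ is smooth away from 0. Since $\alpha_n\ell_n^{-r}\to0$ for every $r$, the function $\psi$ is $C^\infty$ and all its derivatives vanish at 0. We have $0\le\tau'\le\varepsilon_1$, so for large $n_0$

$$|\psi''(s)|\le\varepsilon_1,\qquad|\psi''(s)|\le Cs^2.\tag{3.4}$$

For $|s|\ge1$ we have $\psi'=\tau/2$, which is strictly increasing and unbounded.

*Unimodality.* Replace $\mathbf b=0$ by $\mathbf b=(2L,L)^T$, and add $(\mathbf a_j^T\mathbf b)s$ to $\rho_j(s)$. This changes $f$ by a constant and leaves (2.1) unchanged. Each added slope is at least $L$.

Each original $\rho_j'$ is bounded on $[-2,2]$ and strictly increasing outside it, with limits $\pm\infty$. For large $L$, each new derivative therefore has exactly one zero, where it changes sign. The new penalties are strictly unimodal.

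### 3.2. Non-convergence proof

**Theorem 3.1.** *Let $0<\varepsilon\le\frac12$ and $\bar\mu\ge1$, and let $\mathbf A$ be given by (3.1). For large $n_0$ and $L$, the penalties above are $C^\infty$, strictly unimodal, and satisfy $|\rho_j''|\le\varepsilon$. Moreover:*

*(i) The level sets of $f$ are compact. Its stationary points are exactly its global minimizers. They form a smooth arc $\Gamma$, on which $\mathbf z\mapsto\mathbf A\mathbf z$ is one-to-one.*

*(ii) Consider any admissible run with $\Lambda_5=\Lambda_6$. If $\mathbf z_0(5)\ne\mathbf z_0(6)$, its set of limit points is the whole of $\Gamma$. If $\mathbf z_0(5)=\mathbf z_0(6)$, it converges.*

**Proof.** We outline the argument here and give it in full in Appendix A. Minimizing over $\mathbf x$ and $\eta$ leaves a function of two variables which, up to negligible errors, is

$$F(w,y)\approx W(w)+h(y)+t(1)|\sigma(y)|^3+t(w)\sigma(y)^3.\tag{3.5}$$

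The $n$th bump of $\sigma$ is thus a gate. It is a barrier of height comparable to $\alpha_n^3$, which disappears only as $w$ approaches $(-1)^{n+1}$. The term $h$ rules out stationary points with $y\ne0$, so the run must pass all the gates on its way to $y=0$. Between gates the clock is so slow that the run descends almost to the valley floor, and it then cannot pass over the next barrier. Hence $w$ approaches $-1$ and $1$ alternately. □

The condition $\Lambda_5=\Lambda_6$ holds for PCD, SSF and SSF-LS as described in Section 2.1. By (i), the signal estimates $\mathbf A\mathbf z_k$ fail to converge whenever the coefficients do.

The coefficients in $g_1,g_2,g_3$ make the valley's second-order response to $\eta$ independent of $w$, and its third-order response dependent on $w$. The second-order effect can then be cancelled by a function of $y$ alone. The third-order effect reverses with the sign of $\sigma$. This is how separable terms produce the product $t(w)\sigma(y)^3$.

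### 3.3. A single penalty

Applications usually apply the same even penalty to every coefficient. This does not restore convergence.

**Corollary 3.2.** *For $\mathbf A$, $\varepsilon$ and $\bar\mu$ as above, there are a vector $\mathbf b$ and an even, coercive $C^\infty$ function $\rho$, with $\rho'>0$ on $(0,\infty)$ and $|\rho''|\le\varepsilon$, that have the following property. With all $\rho_j=\rho$, there is a non-empty open set of starting points from which no admissible run with $\Lambda_5=\Lambda_6$ converges.*

**Proof.** Take the example for $\varepsilon/2$. Choose $R$ such that $\Gamma\subset(-R,R)^6$, and take $L$ so large that every $\rho_j'\ge1$ on $[-R,R]$.

Choose widely separated positive numbers $\mathbf c(j)$. On $[\mathbf c(j)-R,\mathbf c(j)+R]$ put $\rho'(s)=\rho_j'(s-\mathbf c(j))$. Extend each piece to become constant, by cutting off its derivative within distance 1. Join these positive constants by slow smooth ramps, with a first ramp starting linearly from the origin. Extend $\rho'$ as an odd function, and replace $\mathbf b$ by $\mathbf b+\mathbf A\mathbf c$.

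Up to a constant, the new objective at $\mathbf z+\mathbf c$ equals $f(\mathbf z)$ on $[-R,R]^6$. On a sufficiently low level set of $f$, we have $\|\mathbf d_k\|\le2\|\nabla f\|$ by (2.2), so the segment $\mathbf z_k+[0,\bar\mu]\mathbf d_k$ lies inside this cube. By strict convexity of (2.1), the two problems have the same directions there.

Admissible runs of the new problem that start in the translated level set are therefore translates of admissible runs of the old one. Theorem 3.1 applies to the interior of that set, with the hyperplane removed. □

## 4. Conditions that restore convergence

The example has two rows and arbitrarily weak non-convexity, and its signal estimates oscillate. The next theorem shows that all three features are necessary.

**Theorem 4.1.** *Assume (D0). A bounded admissible run converges in each of the following cases:*

*(i) $\mathbf A\mathbf z_k$ converges;*

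*(ii) all the $\rho_j$ are convex;*

*(iii) $N=1$.*

**Proof.** If the residual is constant on the limit set, each penalty is affine on the range of its coordinate. Locally, the iteration then has a conservation law that prevents motion in the kernel of $\mathbf A$. This gives (i), and (ii) follows. For (iii), a non-constant residual yields a limit point at which Lemma 1 applies. The details are in Appendix B. □

For SSF, case (ii) is known [4,6]. Related results for coordinate descent without a unique minimizer are in [9].

## 5. Conclusion

Smoothness, unimodality, compact level sets and the absence of spurious stationary points do not together imply convergence of element-wise methods for RLS. Under these hypotheses, the conclusion of [8] about limit points cannot be replaced by convergence, even for almost every starting point. Some further hypothesis is needed, such as convexity or the Kurdyka–Łojasiewicz inequality.

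The example concerns the limits of the theory: its objective values converge to the minimum, and its later gates lie far below machine precision. The vector $\mathbf b$ is specially chosen, and we do not claim that the phenomenon survives noise in $\mathbf b$. We have not treated unbounded line searches or the subspace variants of [8], and we do not know whether fewer than six atoms suffice.

## Appendix A. Proof of Theorem 3.1

The regularity of the penalties was checked in Section 3.1. We work with $\mathbf b=0$, which affects neither the stationary points nor the runs. Constants in $O(\cdot)$ and $C$ do not depend on $n$. In Lemmas 2–4 and in the proof of (i), they do not depend on $n_0$ either.

Define

$$G(w,\eta)=\min_{\mathbf x}\Big\{\tfrac12\Big\|\sum_{i=1}^3x_i\mathbf a_i+(w,\eta)^T\Big\|^2+\sum_{i=1}^3\rho_i(x_i)\Big\},\qquad\Phi(w,\eta)=G(w,\eta)-g^*(w).$$

**Lemma 2.** *The function $\Phi$ is smooth and non-negative, and has a bounded Hessian. It satisfies $\Phi(w,0)=\partial_\eta\Phi(w,0)=0$. For a smooth function $R$,*

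$$\Phi(w,\eta)=\frac{\eta^2}{2m}-\frac{t(w)\eta^3}{m^3}+\eta^4R(w,\eta).\tag{A.1}$$

**Proof.** Since the $g_i$ are even, $G^*(\boldsymbol\lambda)=\frac12\|\boldsymbol\lambda\|^2+\sum_ig_i(\mathbf a_i^T\boldsymbol\lambda)$. The addition formula for the cosine gives

$$G^*(\boldsymbol\lambda)=g(\lambda_1)+\tfrac m2\lambda_2^2+2(1-\cos\lambda_2)\big[\sin\lambda_1\sin\lambda_2+(1-\cos\lambda_2)\cos\lambda_1\big].$$

The last term is $\lambda_2^3\sin\lambda_1+O(\lambda_2^4)$. The Hessian of $G^*$ lies between two positive multiples of the identity. Hence $G$ is smooth, has the same property, and $\nabla G=(\nabla G^*)^{-1}$.

Put $\boldsymbol\lambda=\nabla G(w,\eta)$. At $\eta=0$ we get $\boldsymbol\lambda=(\vartheta(w),0)$. Thus $G(w,0)=g^*(w)$ and $\partial_\eta G(w,0)=0$, and convexity in $\eta$ gives $\Phi\ge0$.

For small $\eta$, we have $\lambda_1=\vartheta(w)+O(\eta)$ and $\lambda_2=O(\eta)$. Therefore $\eta=m\lambda_2+3t(w)\lambda_2^2+O(\eta^3)$, and

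$$\partial_\eta G=\lambda_2=\eta/m-3t(w)\eta^2/m^3+O(\eta^3).$$

Taylor's theorem gives (A.1). □

Let $T(\eta,y)=\psi(\eta/2+y)+\psi(\eta/2-y)$. It is even in $y$. By (3.3),

$$T(0,y)=E(y),\qquad\partial_\eta T(0,y)=\sigma(y),\qquad\partial_\eta^2T(0,y)=\tfrac14E''(y),\tag{A.2}$$

and by the definitions,

$$\min_{\mathbf x}f=W(w)+\Phi(w,\eta)+T(\eta,y).\tag{A.3}$$

Since $|\psi''|\le c_0$, the function $f$ is strongly convex in $(\mathbf x,\eta)$ for fixed $(w,y)$, with modulus $c_0/2$. Denote its minimizer by $(\mathbf x^*,\eta^*)$ and its minimum by $F(w,y)$. These depend smoothly on $(w,y)$, and the stationary points of $f$ correspond exactly to those of $F$.

**Lemma 3.** *At every point $\mathbf z$,*

$$|\eta-\eta^*|+\|\nabla F(w,y)\|\le C\|\nabla f(\mathbf z)\|,\qquad0\le f(\mathbf z)-F(w,y)\le C\|\nabla f(\mathbf z)\|^2.\tag{A.4}$$

*Moreover, $|\eta^*|\le C|\sigma(y)|$. If $\sigma(y)\ne0$, then $\eta^*\sigma(y)<0$. If $\sigma(y)=0$, then*

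$$F(w,y)=W(w)+h(y),\qquad\nabla F(w,y)=(W'(w),h'(y)).\tag{A.5}$$

**Proof.** Strong convexity bounds the distance from $(\mathbf x,\eta)$ to $(\mathbf x^*,\eta^*)$ by $C\|\nabla f\|$, and the excess value by $C\|\nabla f\|^2$. The vector $\nabla F$ consists of the $(w,y)$-derivatives of $f$ at that minimizer, and $\nabla f$ is Lipschitz. This proves (A.4).

The right side of (A.3) is strongly convex in $\eta$, with derivative $\sigma(y)$ at $\eta=0$. This gives the claims about $\eta^*$. If $\sigma(y)=0$, then $\eta^*=0$, $E(y)=h(y)$ and $E'(y)=h'(y)$, which proves (A.5). □

We write $\tilde O(\alpha_n^r)$ for a quantity bounded by $C\ell_n^{-C}\alpha_n^r$. In particular, $\tilde O(\alpha_n^4)=o(\alpha_n^3/n^2)$.

**Lemma 4.** *For $n\ge n_0$, $2\ell_n\le y\le5\ell_n$ and $|w|\le2$,*

$$F=W(w)+h(y)+\big[t(1)+(-1)^nt(w)\big]|\sigma(y)|^3+\tilde O(\alpha_n^4),\tag{A.6}$$

$$\partial_yF=h'(y)+\big[t(1)+(-1)^nt(w)\big]\big(|\sigma|^3\big)'(y)+\tilde O(\alpha_n^4).\tag{A.7}$$

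**Proof.** By Lemma 3, $|\eta^*|\le C\alpha_n<\ell_n$ when $n_0$ is large. On $\ell_n\le|s|\le6\ell_n$, the derivatives of $\psi$ of orders 1 to 4 are $\tilde O(\alpha_n)$, and those of $E$ are $\tilde O(\alpha_n^2)$. Taylor expansion in $\eta$ and (A.2) give, at $\eta=\eta^*$,

$$T=E+\sigma\eta^*+\tilde O(\alpha_n^4),\qquad\partial_\eta T=\sigma+\tilde O(\alpha_n^3),\qquad\partial_yT=E'+\sigma'\eta^*+\tilde O(\alpha_n^4).$$

By (A.1), the equation $\partial_\eta(\Phi+T)=0$ reads

$$\eta^*/m-3t(w)(\eta^*)^2/m^3+\sigma=\tilde O(\alpha_n^3).$$

Hence $\eta^*=-m\sigma+3t(w)\sigma^2+\tilde O(\alpha_n^3)$. Substituting this yields

$$F-W=E-\tfrac m2\sigma^2+t(w)\sigma^3+\tilde O(\alpha_n^4),$$

$$\partial_yF=\partial_yT=E'-m\sigma\sigma'+3t(w)\sigma^2\sigma'+\tilde O(\alpha_n^4).$$

Now use the definition of $E$ and the identity $\sigma^3=(-1)^n|\sigma|^3$. □

*Proof of (i).* We have $\Phi\ge0$, the functions $W$ and $\psi$ are coercive, and $f$ is uniformly strongly convex in $\mathbf x$. By (A.3), the level sets are compact.

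Suppose $(w,y)$ is stationary for $F$. By symmetry we may take $y\ge0$. If $\sigma(y)=0$, then (A.5) forces $|w|\le1$ and $y=0$, because $h'>0$ on $(0,\infty)$. Conversely, all such points are stationary and have $F=0$.

Suppose instead that $\sigma(y)\ne0$, so that $2\ell_n<y<5\ell_n$ for some $n\ge n_0$. Stationarity in $w$ gives

$$W'(w)=-\partial_w\Phi(w,\eta^*).$$

By Lemmas 2 and 3 the right side is $O(\alpha_n)$, so $|w|\le2$ when $n_0$ is large. Then (A.1) gives

$$W'(w)=(\eta^*)^3\big[t'(w)/m^3+O(\alpha_n)\big].$$

This quantity is non-zero, has sign $(-1)^{n+1}$, and is $O(\alpha_n^3)$. Thus $w=(-1)^{n+1}(1+\omega)$ with $\omega>0$, and

$$\tfrac12\varepsilon\omega e^{-2/\omega}\le W'(1+\omega)\le Ce^{-3n^2}.$$

It follows that $\omega=O(n^{-2})$. The bracket in (A.7) equals $t(1)-t(1+\omega)=O(n^{-2})$, and so

$$\partial_yF\ge\frac{\alpha_n^3}{n\ell_n}-\frac{C\alpha_n^3}{n^2\ell_n}-\tilde O(\alpha_n^4)>0$$

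for all $n\ge n_0$, once $n_0$ is large. This contradicts stationarity.

The stationary set of $f$ is therefore

$$\Gamma=\big\{\big(-g_1'(\vartheta(w)),\,-g_2'(\vartheta(w)),\,-g_3'(\vartheta(w)),\,w,\,0,\,0\big):\ |w|\le1\big\}.$$

On $\Gamma$ we have $f=0$ and $\mathbf A\mathbf z=(\vartheta(w),0)^T$. A global minimizer exists and is stationary, so $\Gamma$ is the set of global minimizers. □

We now fix $n_0$. The next lemma describes the gaps and the gates.

**Lemma 5.** *There is a constant $C_1$ such that the following hold as $n\to\infty$.*

*(a) If $7\ell_n\le y\le9\ell_n$ and $\|\nabla f(\mathbf z)\|\le\alpha_n^4$, then $f(\mathbf z)\le C_1\alpha_n^3/n$.*

*(b) If $3\ell_n\le y\le4\ell_n$ and $f(\mathbf z)\le C_1\alpha_n^3/n$, then $w=(-1)^{n+1}+o(1)$, uniformly in $\mathbf z$.*

**Proof.** (a) Here $\sigma(y)=0$. By (A.4) and (A.5), $|W'(w)|\le C\alpha_n^4$. Hence $|w|\le2$, and convexity gives $W(w)\le|wW'(w)|\le C\alpha_n^4$. Also,

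$$h(y)\le10\ell_n\tau(10\ell_n)+5\sum_{j\ge n}\alpha_j^3/j\le C\alpha_n^3/n.$$

The claim follows from (A.4) and (A.5).

(b) Since $\Phi\ge0$ and $T(\eta^*,y)=o(1)$, we have $W(w)=o(1)$. Thus $|w|\le1+o(1)$. In this range of $y$ we have $|\sigma|=\alpha_n$. Dividing (A.6) by $\alpha_n^3$, and using $F\le f$ and $W,h\ge0$, gives

$$t(1)+(-1)^nt(w)\le o(1).$$

The claim follows because $t$ is odd and strictly increasing on $[-2,2]$. □

*Proof of (ii).* The run is bounded by (i). By Lemma 1, its limit set $\Omega$ is a connected subset of $\Gamma$. In particular, $p_k,q_k,y_k\to0$.

Put $\Lambda=\Lambda_5=\Lambda_6\ge1$, $\hat p_k=p_k+\mathbf d_k(5)$ and $\hat q_k=q_k+\mathbf d_k(6)$. Since $\mathbf a_5=\mathbf a_6$, subtracting the two optimality conditions in (2.1) gives

$$\Lambda(\hat p_k-\hat q_k)+\psi'(\hat p_k)-\psi'(\hat q_k)=\Lambda(p_k-q_k).$$

Write $\psi'(\hat p_k)-\psi'(\hat q_k)=\kappa_k(\hat p_k-\hat q_k)$, where $\kappa_k$ is a value of $\psi''$ between $\hat p_k$ and $\hat q_k$. Then

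$$y_{k+1}=y_k\Big(1-\frac{\mu_k\kappa_k}{\Lambda+\kappa_k}\Big).\tag{A.8}$$

By (3.4) and (D1), the factor lies in $[\frac23,\frac43]$. Thus $y_k$ keeps its sign.

If $y_0=0$, then $y_k=0$ for all $k$. Were $\Omega$ more than a point, it would contain a point of $\Gamma$ with $|w|<1$. Near that point $F(w,0)=0$, so (A.4) gives $f(\mathbf z_k)\le C\|\nabla f(\mathbf z_k)\|^2$. Lemma 1 would then give convergence, a contradiction. Hence the run converges.

Now let $y_0\ne0$. By the symmetry $p\leftrightarrow q$ we may assume $y_0>0$. From (A.8) and (3.4),

$$|\log(y_{k+1}/y_k)|\le C|\kappa_k|\to0.\tag{A.9}$$

For large $n$, let $k'$ be the last index with $y_k\ge9\ell_n$. Let $k''$ be the first later index with $y_k\le7\ell_n$. Since every $y_k$ is positive, $k'\to\infty$ as $n\to\infty$. For $k'<k<k''$ we have $7\ell_n<y_k<9\ell_n$, and (A.9) gives

$$C\sum_{k'<k<k''}|\kappa_k|\ge\log(9/7)-o(1).\tag{A.10}$$

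We claim that, for all large $n$, one of these indices satisfies $\|\nabla f(\mathbf z_k)\|\le\alpha_n^4$. Suppose not. At these indices $\eta^*=0$, so (A.4) and (2.2) give

$$|\hat p_k-y_k|,\ |\hat q_k+y_k|\le C_2\|\nabla f(\mathbf z_k)\|.$$

There are two possibilities.

- If $C_2\|\nabla f(\mathbf z_k)\|\le\ell_n$, then $\hat p_k$ and $-\hat q_k$ lie in $[6\ell_n,10\ell_n]$. At both $\hat p_k$ and $\hat q_k$ we then have $\psi'=\tau/2$. For large $n$,

$$|\kappa_k|\le\frac{\tau(10\ell_n)}{12\ell_n}\le e^{-10^{n-1}}\le\alpha_n^8\le\|\nabla f(\mathbf z_k)\|^2.$$

- Otherwise, $|\hat p_k|,|\hat q_k|\le10C_2\|\nabla f(\mathbf z_k)\|$. The second bound in (3.4) gives $|\kappa_k|\le C\|\nabla f(\mathbf z_k)\|^2$.

The sum in (A.10) is therefore at most $C\sum_{k>k'}\|\nabla f(\mathbf z_k)\|^2$. This tends to zero by Lemma 1, which contradicts (A.10) and proves the claim.

By Lemma 5(a) and monotonicity of $f$, all subsequent iterates satisfy $f\le C_1\alpha_n^3/n$. Since $y_k\to0$, (A.9) shows that one of them has $y_k\in[3\ell_n,4\ell_n]$. By Lemma 5(b), that iterate has $w_k=(-1)^{n+1}+o(1)$.

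Letting $n\to\infty$ through even and odd values shows that $\Omega$ contains both endpoints of $\Gamma$. Since $\Omega$ is connected, $\Omega=\Gamma$. □

## Appendix B. Proof of Theorem 4.1

Write $\mathbf r(\mathbf z)=\mathbf A\mathbf z-\mathbf b$. On the limit set $\Omega$,

$$\rho_j'(\mathbf z(j))=-\mathbf a_j^T\mathbf r(\mathbf z)\quad\text{for all }j.\tag{B.1}$$

*Case (i).* Here $\mathbf r$ equals a constant $\mathbf r^*$ on $\Omega$. Suppose $\Omega$ is more than a point. Its projection on coordinate $j$ is a compact interval $I_j$, and by (B.1), $\rho_j'=-\mathbf a_j^T\mathbf r^*$ on $I_j$.

Choose $\mathbf z^*\in\Omega$ for which the set

$$J=\{j:\ \mathbf z^*(j)\in\operatorname{int}I_j\}$$

has the largest cardinality. Take a small closed ball $B$ centered at $\mathbf z^*$ that does not contain $\Omega$, and on which the coordinates in $J$ remain in the interiors of their intervals. By maximality, the other coordinates of points of $\Omega\cap B$ are endpoints of their intervals. If $B$ is small enough, they equal the corresponding coordinates of $\mathbf z^*$.

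Since $\mathbf d_k\to0$, for all large $k$ with $\mathbf z_k\in B$, the optimality condition in (2.1) gives

$$\Lambda_j\mathbf d_k(j)=-\mathbf a_j^T\big(\mathbf r(\mathbf z_k)-\mathbf r^*\big),\qquad j\in J.$$

The $J$-components of these steps thus lie in the fixed subspace $\operatorname{range}(\boldsymbol\Lambda_J^{-1}\mathbf A_J^T)$, where $\boldsymbol\Lambda_J=\operatorname{diag}(\Lambda_j)_{j\in J}$.

Follow the run from iterates tending to $\mathbf z^*$ until their first exits from $B$. The steps tend to zero, so a subsequence of the exit points converges to some $\mathbf z'\in\Omega\cap\partial B$. The non-zero vector $\mathbf u=\mathbf z'-\mathbf z^*$ is supported on $J$, and it satisfies $\mathbf u_J=\boldsymbol\Lambda_J^{-1}\mathbf A_J^T\mathbf v$ for some $\mathbf v$. Also $\mathbf A\mathbf u=0$. Therefore

$$\mathbf u_J^T\boldsymbol\Lambda_J\mathbf u_J=\mathbf v^T\mathbf A_J\mathbf u_J=0,$$

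a contradiction.

*Case (ii).* All points of $\Omega$ are global minimizers. The data term is strictly convex in $\mathbf A\mathbf z$, so they all have the same $\mathbf A\mathbf z$. Case (i) applies.

*Case (iii).* The residual $r$ and the columns $a_j\ne0$ are now scalars. By case (i), we may assume that $r(\Omega)$ is a non-degenerate interval.

The critical values of a $C^1$ function of one variable have measure zero. Applying this to each $\rho_j'$ and using (B.1), we find $\mathbf z^*\in\Omega$ with $\rho_j''(\mathbf z^*(j))\ne0$ for every $j$. Using local inverses, define the curve

$$\boldsymbol\gamma(s)(j)=(\rho_j')^{-1}(-a_js).$$

Every stationary point near $\mathbf z^*$ satisfies $\mathbf z=\boldsymbol\gamma(r(\mathbf z))$.

Since $\Omega$ is compact, connected and more than a point, every neighborhood of $\mathbf z^*$ contains a non-degenerate connected subset of $\Omega$. Hence $\Omega$ contains an arc of $\boldsymbol\gamma$. Move $\mathbf z^*$ to the interior of this arc. For $\mathbf z$ near $\mathbf z^*$, the point $\mathbf z^\circ=\boldsymbol\gamma(r(\mathbf z))$ then belongs to $\Omega$, and

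$$\partial_jf(\mathbf z)=\rho_j'(\mathbf z(j))-\rho_j'(\mathbf z^\circ(j)).$$

Consequently $\|\mathbf z-\mathbf z^\circ\|\le C\|\nabla f(\mathbf z)\|$. Since $\mathbf z^\circ$ is stationary and $f(\mathbf z^\circ)=f(\mathbf z^*)$,

$$f(\mathbf z)-f(\mathbf z^*)\le C\|\mathbf z-\mathbf z^\circ\|^2\le C'\|\nabla f(\mathbf z)\|^2.$$

Lemma 1 now gives convergence, which contradicts the assumption that $r(\Omega)$ is non-degenerate. □
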